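\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\1{\mathbf{1}}
\def\be{\beta}
\def\ep{\epsilon}
\def\de{\delta}
\def\De{\Delta}
\def\la{\lambda}
\def\ka{\kappa}
\def\ze{\zeta}
\DeclareMathOperator{\vol}{vol}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Corruption and botnet defense with many strategies: the limits of the fast execution regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov and Malafeyev solved their mean-field game with $2d$ states asymptotically in the class of non-degenerate stationary controls, which keep at most two strategies in use. We find how far this picture extends to all stationary solutions. For fixed $d$, almost all costs and large execution rate $\la$, there are at most $(2d-1)^2$ solutions, each using at most four strategies, and these bounds are sharp. For growing $d$ we take bounded coefficients, interaction rates at most $b$ and independent random prices with bounded densities. For large $M=bd/\la$ we construct games whose solution is, with high probability, unique and uses at least $cM^{2/3}$ strategies, and games whose solutions have at least $\exp(cM^{2/3})$ distinct supports on average. Both bounds are optimal up to the constant $c$ when $M\ge(\log d)^{3/2}$.
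\end{abstract}

\section{Introduction}

In the mean-field game (MFG) of \cite{KM}, each agent is either susceptible or infected and holds one of $d$ strategies, say defense systems, which can be changed at a rate $\la$. The analysis of \cite{KM} concerns non-degenerate controls, under which all infected agents choose one strategy $i$ and all susceptible agents choose one strategy $k$. The corresponding stationary solutions are computed there for large $\la$ and small interaction, and, under further conditions, those with $i=k$ are shown to be turnpikes. Thus the population uses at most two strategies, however many are on offer. We ask what is lost by the restriction to such controls, and how large $\la$ has to be, in terms of $d$, for a description by a few strategies to be possible.

For fixed $d$ the answer is exact. For almost all costs and all large $\la$, every stationary solution uses at most four strategies, and there are at most $(2d-1)^2$ solutions. The latter number is attained with arbitrarily small interaction and suitable costs. In that example all $d^2$ controls considered in \cite{KM} are equilibria at once.

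For growing $d$ we let the prices of the strategies be independent random variables with bounded densities, which excludes artificial ties in a quantitative way. The other coefficients are bounded but arbitrary, see condition $(H_L)$ below. The execution rate $\la$ and the bound $b$ on the interaction then merge into the parameter
\[
M=bd/\la .
\]
Our main result gives, for large $M$, a game in which with high probability the stationary solution is unique and uses at least $cM^{2/3}$ strategies. It gives another game in which the expected number of distinct supports of solutions is at least $\exp(cM^{2/3})$. Conversely, in every game of this class the two quantities are $O(M^{2/3}+\log d)$ with high probability and $\exp O(M^{2/3}+\log d)$ respectively. So $\la/b\approx d$ is, on the scale of powers of $d$, the exact threshold for a description by boundedly many strategies.

Section \ref{secmodel} recalls the model and rewrites its stationary equations. Section \ref{secstat} settles the case of fixed $d$, and then builds a family of games that reduce exactly, at each $\la\ge1$, to a linear complementarity problem. Section \ref{secmain} contains the main theorem.

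Let us indicate the earlier work on which we draw.

The predecessors of \cite{KM} are the models with three and four states in \cite{KMcor} and \cite{KB}. Multiple stationary solutions occur in both, and \cite{KB} exhibits parameters without pure ones. Larger arrays of states are treated in \cite{KK}. The existence of mixed stationary solutions in general finite MFGs is proved in \cite{Neu}. We know of no earlier sharp bounds in terms of $d$ for the present model.

Our use of Sard's theorem follows \cite{Har}. Randomizing the costs of an otherwise arbitrary problem is the idea of smoothed analysis \cite{ST}, taken here in the form of \cite{BV}. For bimatrix games with all entries perturbed see \cite{BBHR}. Computing the expected number of equilibria support by support is a standard method for random games and ecosystems \cite{McL}, \cite{MB}, \cite{Ros}.

One of our examples is built on a random tournament. Without prices, its optimal strategy uses about half of the actions \cite{FR}, \cite{Bra}. The heuristic that $m$ species with random antisymmetric interactions tolerate fitness differences of order $m^{-1/2}$ is familiar in ecology, see e.g. \cite{PAF}. It suggests our exponent: a price window of width $b/(\la\sqrt m)$ contains about $M/\sqrt m$ strategies, and this equals $m$ when $m=M^{2/3}$.

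\section{The model}
\label{secmodel}

The states are $jI$ and $jS$, $j=1,\dots,d$. We write $z_j$ and $s_j$ for the fractions of agents in them. Recovery from $jI$ to $jS$ has rate $r_j>0$, and infection from $jS$ to $jI$ has rate
\[
h_j=q_j+\sum_l\be_{lj}z_l,\qquad q_j>0,\quad \be_{lj}\ge0 .
\]
(In \cite{KM}, $r_j$ and $q_j$ are denoted $q^j_+$ and $q^j_-$.) The running costs are $w^j_S=w_j$ and $w^j_I=w_j+\ell_j$. We call $w_j$ the {\it price} of strategy $j$ and $\ell_j>0$ its {\it loss}. The discount rate is $\de>0$, and switching is free. With $G_I=\min_jg(jI)$ and $G_S=\min_jg(jS)$, the stationary HJB equation is
\begin{equation}
\label{hjb}
\begin{aligned}
\de g(jI)&=w^j_I+r_j(g(jS)-g(jI))+\la(G_I-g(jI)),\\
\de g(jS)&=w^j_S+h_j(g(jI)-g(jS))+\la(G_S-g(jS)).
\end{aligned}
\end{equation}
Let $P$ and $Q$ be the sets of strategies at which $G_I$ and $G_S$ are attained.

Each agent revises its strategy at rate $\la$ and picks an optimal one, possibly at random and possibly the one it already holds. Let $\la\xi_j$ and $\la\eta_j$ be the flows of infected and of susceptible agents that pick $j$. The distribution is stationary if
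\begin{equation}
\label{kin}
\begin{gathered}
\la(z_j-\xi_j)=\phi_j=\la(\eta_j-s_j),\qquad \phi_j:=h_js_j-r_jz_j,\\
\sum_j\phi_j=0,\qquad \sum_j(\xi_j+\eta_j)=1,\qquad z,s,\xi,\eta\ge0 .
\end{gathered}
\end{equation}
Here $\sum\phi_j=0$ expresses that $\sum\xi_j=\sum z_j$ and $\sum\eta_j=\sum s_j$. It also forces both sums to be positive.

A {\it stationary solution} is a solution of \eqref{hjb}, \eqref{kin} with $\xi$ carried by $P$ and $\eta$ carried by $Q$. It is {\it non-degenerate}, as in \cite{KM}, if $|P|=|Q|=1$. Strategy $j$ is {\it in use} if $z_j+s_j=\xi_j+\eta_j>0$. The strategies in use form the {\it support} of the solution.

Put $\ka=\la+\de$ and, for real $a$ and $\De$,
\begin{equation}
\label{UV}
D_j=\frac{\ell_j+\la\De}{\ka+r_j+h_j},\qquad
U_j=w^j_I-r_jD_j-a,\qquad
V_j=w^j_S+h_jD_j+\de\De-a .
\end{equation}

\begin{prop}
\label{propindex}
The substitution $a=\de G_I$, $\De=G_I-G_S$ identifies stationary solutions with solutions of \eqref{kin} and
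\begin{equation}
\label{comp}
U_j\ge0,\quad V_j\ge0,\quad \xi_jU_j=\eta_jV_j=0,\qquad j=1,\dots,d .
\end{equation}
Moreover, $P=\{j:U_j=0\}$, $Q=\{j:V_j=0\}$, and $U_j-V_j$ has the sign of $\ell_j-(\de+r_j+h_j)\De$. In particular,
\begin{equation}
\label{Delta}
\frac{\ell_i}{\de+r_i+h_i}\le\De\le\frac{\ell_k}{\de+r_k+h_k},\qquad i\in P,\ k\in Q .
\end{equation}
\end{prop}

\begin{proof}
The difference of the equations \eqref{hjb} gives $g(jI)-g(jS)=D_j$. They then read $\ka(g(jI)-G_I)=U_j$ and $\ka(g(jS)-G_S)=V_j$. Conversely, \eqref{kin} and \eqref{comp} imply $\min U_j=\min V_j=0$, and the last two formulas define a solution $g$ of \eqref{hjb} because of the identity
\[
U_j-V_j=\ka(D_j-\De)=\ka\,\frac{\ell_j-(\de+r_j+h_j)\De}{\ka+r_j+h_j}.
\]
This identity also gives the remaining claims.
\end{proof}

For estimates uniform in $d$ we shall use the following condition, where $L\ge1$.

\medskip
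\noindent$(H_L)$\quad One has $\la\ge1$, $\de,b\in(0,1]$, $\be_{lj}\in[0,b]$ and $q_j,r_j,\ell_j\in[1/L,L]$. These numbers are deterministic. The prices $w_j$ are independent random variables with values in $[-L,L]$ and densities bounded by $L$.
\medskip

The laws of the prices may differ from each other and may depend on all the other data. The prices are drawn once and are known to the agents.

\section{Stationary MFG problem}
\label{secstat}

We begin with deterministic data, fixed $d$ and $\ep=1/\la\to0$. For small $\ep$, the first line of \eqref{kin} determines $(z,s)$ as a smooth function of $(\xi,\eta,\ep)$ for $(\xi,\eta)$ near the unit simplex. It is nonnegative whenever $(\xi,\eta)$ is, as one sees by solving the pair $(\la+r_j)z_j=\la\xi_j+h_js_j$, $(\la+h_j)s_j=\la\eta_j+r_jz_j$. So \eqref{kin}, \eqref{comp} is a system for $(\xi,\eta,a,\De)$ depending smoothly on $\ep$. At $\ep=0$ we get the {\it limit problem}, in which $z=\xi$, $s=\eta$ and
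\begin{equation}
\label{limit}
U_j=w^j_I-r_j\De-a,\qquad V_j=w^j_S+(\de+h_j)\De-a .
\end{equation}
The bounds \eqref{Delta} remain valid for it. Hence $\De>0$, and the solutions for all small $\ep\ge0$ lie in one compact set.

Call a solution of the limit problem {\it regular} if $\xi>0$ on $P$, $\eta>0$ on $Q$, and the equations
\begin{equation}
\label{square}
U_i=0\ (i\in P),\quad V_k=0\ (k\in Q),\quad \sum\phi_j=0,\quad\sum(\xi_j+\eta_j)=1
\end{equation}
have a nonsingular Jacobian in $(\xi_P,\eta_Q,a,\De)$. By the implicit function theorem, a regular solution continues in a locally unique way to small $\ep>0$, with the same $P$ and $Q$. If all solutions of the limit problem are regular, then by compactness these continuations are the only solutions for small $\ep$.

Let us check that this is the case for almost all costs. Fix the supports $P'$ and $Q'$ of $\xi$ and $\eta$. On the set defined by the last two equations of \eqref{square}, their gradients are independent. Indeed, otherwise all partial derivatives of $\sum\phi_j$ would be equal to its derivative in $\eta_k$, which is $h_k>0$, whereas
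\[
\sum_i\xi_i\frac{\partial}{\partial\xi_i}\sum_j\phi_j
=\sum_k(h_k-q_k)\eta_k-\sum_ir_i\xi_i=-\sum_kq_k\eta_k<0 .
\]
So $(\xi,\eta,a,\De)$ ranges over a manifold of dimension $|P'|+|Q'|$. The equations $U_i=0$ on $P'$ and $V_k=0$ on $Q'$ express the corresponding $|P'|+|Q'|$ costs as a smooth function on this manifold. By Sard's theorem, almost every value of these costs has at most countably many preimages, all nonsingular. For almost all values of the other costs, no further $U_j$ or $V_j$ vanishes at any of them. Thus all solutions are regular.

We can now count them. The point $(a,\De)$ lies on the boundary of the unbounded convex polygon $\{U_j\ge0\text{ for all }j\}$. For almost all $w_I$, no two of the lines $U_j=0$ coincide and no three meet. So $P$ is a single index or the pair of indices of a vertex. An unbounded polygon with at most $d$ sides has at most $d-1$ vertices, which leaves at most $2d-1$ possibilities for $P$.

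If $P=\{i\}$, we eliminate $a$ and put $X=(\De,\De\xi_i)$. If $P=\{i,i'\}$, then $a$ and $\De$ are fixed and we put $X=(\xi_i,\xi_{i'})$. In both cases each $V_k$ is an affine function of $X\in\mathbb R^2$ with nonnegative slopes, and $w^k_S$ enters only its constant term. The same argument leaves, for almost all $w_S$, at most $2d-1$ possibilities for $Q$, all with $|Q|\le2$.

Each pair $(P,Q)$ carries at most one solution. If $|Q|=2$, then $X$ is fixed, hence so are $\xi,a,\De$, and \eqref{square} is linear in $\eta$. If $|P|=2$ and $Q=\{k\}$, then $a,\De,h_k$ are fixed, and \eqref{square} reduces to a linear system for $(\xi,\eta)$. In either case two solutions would give a segment of solutions of \eqref{square}, contradicting regularity. If $P=\{i\}$ and $Q=\{k\}$, then $\xi_i$ is the only root in $(0,1)$ of $(1-y)(q_k+\be_{ik}y)=r_iy$, and $U_i=V_k=0$ determine $a$ and $\De$. Altogether there are at most $(2d-1)^2$ solutions.

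To attain this number, put
\[
q_k=1+\frac kd,\quad y_k=\frac{q_k}{1+q_k},\quad f_k(y)=y_k^2+2(1-y_k)y,\quad t_i=2\cdot10^i .
\]
For small $\tau>0$ let $m_k=(\de+1+q_k)/(1+\tau y_k^2)$ and
\begin{gather*}
r_i=1-(i-1)\tau,\qquad \be_{ik}=\tau m_k\,[10^i+2(1-y_k)],\\
w^i_I=-\sum_{l=1}^{i-1}\frac{\tau}{1+\tau t_l},\qquad w^k_S=-m_k .
\end{gather*}
These data are admissible, and $\be_{ik}\to0$ as $\tau\to0$. In \eqref{limit} substitute $\De=1/(1+\tau t)$ and $a=-\De+\tau^2a'$, and write $y=\sum\xi_i$. The functions $U_i/\tau^2$, $V_k/(\tau m_k\De)$ and $\sum\phi_j$ are smooth up to $\tau=0$, where they equal respectively
\[
\sum_{l=1}^{i-1}(t_l-t)-a',\qquad f_k(y)+\sum_i10^i\xi_i-t,\qquad \sum_kq_k\eta_k-y .
\]

We solve the system at $\tau=0$. Since $f_k(y)=(y-y_k)^2+2y-y^2$, the set $Q$ consists of the $k$ with $y_k$ nearest to $y$. The equations $\sum\eta_k=1-y$, $\sum q_k\eta_k=y$ then have $2d-1$ solutions $(y,\eta)$. These are $y=y_k$ with $Q=\{k\}$, and $y=(y_k+y_{k+1})/2$ with $Q=\{k,k+1\}$. In all of them $\eta>0$ on $Q$ and $y\in[1/2,1]$.

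Next, $i\in P$ exactly when $t_{i-1}\le t\le t_i$, with the lower bound omitted for $i=1$ and the upper one for $i=d$. Also $t=\min_kf_k(y)+\sum10^i\xi_i$. If $\xi$ is concentrated at $i$, then
\[
t\in[10^i/2,\,10^i+2]\subset(t_{i-1},t_i),
\]
so we get a solution with $P=\{i\}$. Exactly one proper mixture of $i$ and $i+1$ gives $t=t_i$, and so a solution with $P=\{i,i+1\}$.

This makes $(2d-1)^2$ solutions. For each of them the rescaled system \eqref{square} at $\tau=0$ is linear with a unique solution, hence nonsingular. So they continue to regular solutions for small $\tau>0$, and then to all nearby data and all large $\la$. We have arrived at the following statement.

\begin{prop}
\label{propfixed}
Fix $d,\de,q,r,\be$. For almost all costs $(w_I,w_S)$ and all sufficiently large $\la$, there are at most $(2d-1)^2$ stationary solutions, and each uses at most four strategies.

Conversely, for any $d$ and $\de,b>0$ there is a nonempty open set of data $(q,r,\be,w_I,w_S)$ with $0<\be_{ik}<b$ for which there are at least $(2d-1)^2$ stationary solutions for all sufficiently large $\la$. Among them $d^2$ are non-degenerate and, if $d\ge4$, some use four strategies.
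\end{prop}

We pass to games that can be reduced exactly at finite $\la$. Let $d\ge2$, $\la\ge1$, $\de,b\in(0,1]$ and $q_j=r_j=1$. Call the first $R=\lfloor d/2\rfloor$ strategies {\it risky} and the others {\it safe}. The losses are $\ell_j=5$ for risky $j$ and $\ell_j=2+\de$ for safe $j$. Given an $R\times R$ matrix $W$ with entries in $[1,3]$, put $\be_{lj}=bW_{jl}/3$ if $l$ and $j$ are both risky, and $\be_{lj}=0$ otherwise. Thus $1\le h_j\le2$. Let
\[
\psi(h)=\frac{(5+\la)h}{\ka+1+h},\qquad \chi(y)=\psi(1+y)-\psi(1),\qquad \theta_0=\frac{b}{250\la}.
\]
The function $\chi$ is increasing, and
\begin{equation}
\label{chi}
\chi'(y)=\frac{5+\la}{\ka+2+y}\cdot\frac{\ka+1}{\ka+2+y}\in[1/2,2],\qquad 0\le y\le1 .
\end{equation}
Let the prices be independent, uniform on $[0,1]$ for risky strategies, and uniform on $[\psi(1)-1+\theta_0,\ \psi(1)+\theta_0]$ for safe ones. This game, denoted $\Gamma(W)$, satisfies $(H_5)$.

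Let $*$ be the cheapest safe strategy, which is almost surely unique, and put $\theta=w_*+1-\psi(1)\ge\theta_0$. The event $\mathcal E$ that $*$ is unique and $\theta\le2\theta_0$ satisfies
\begin{equation}
\label{event}
\P(\mathcal E)\ge1-e^{-\theta_0d/2}=1-e^{-M/500}.
\end{equation}
We work on $\mathcal E$ and put $T=\chi^{-1}(\theta)\in[\theta/2,2\theta]$.

Consider a stationary solution. For safe $j\ne*$ we have $U_j-U_*=V_j-V_*=w_j-w_*>0$, so $j\notin P\cup Q$. By \eqref{Delta}, $\De\ge1$. For risky $k$, the expression $V_k-V_*$ is nondecreasing in $\De$, since $h_k\ge1$. Evaluating it at $\De=1$ gives
\begin{equation}
\label{risky}
V_k-V_*\ge w_k+\chi(h_k-1)-\theta,\quad\text{with equality if }\De=1 .
\end{equation}

Suppose that $*\notin Q$, so that $\eta$ is carried by the risky strategies. From $\sum z_j=\sum h_js_j\le2\sum s_j$ we get $\sum\eta_j=\sum s_j\ge1/3$. By \eqref{kin}, $s_j\ge\la\eta_j/(\la+2)\ge\eta_j/3$ and $z_j\ge s_j/(\la+1)$. Hence the risky $z_j$ add up to at least $1/(18\la)$, and $h_k-1\ge b/(54\la)$ for all risky $k$. Then \eqref{risky} gives $V_k-V_*\ge b/(108\la)-2\theta_0>0$. This leaves $Q$ empty, which is impossible.

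So $*\in Q$, and \eqref{Delta} gives $\De=1$. By the sign rule of Proposition \ref{propindex}, $U_*=V_*=0$, and $U_j>V_j$ for risky $j$. For such $j$ we thus have $\xi_j=0$ and $s_j=(\la+1)z_j/h_j$, so that $\eta_j>0$ exactly when $z_j>0$. By \eqref{risky}, the vector $\ze=(bz_j/3)_{j\le R}$ solves
\begin{equation}
\label{lcp}
\ze_j\ge0,\qquad w_j+\chi((W\ze)_j)\ge\theta,\quad\text{with equality if }\ze_j>0 .
\end{equation}

Conversely, let $\ze$ solve \eqref{lcp}. If $\ze_j>0$, then $|\ze|_1\le(W\ze)_j\le T$. So the numbers $z_j=3\ze_j/b$ have sum $Z\le3T/b<1/(20\la)$. The other unknowns are forced: $\De=1$, $a=w_*+1+\de$, $s_j=(\la+1)z_j/h_j$ for risky $j$, and
\[
s_*-z_*=-\la Z,\qquad s_*+z_*=1-\sum_{j\le R}(z_j+s_j)\ge1-(\la+2)Z .
\]
Then $\xi_*=z_*+Z$ and $\eta_*=s_*-Z\ge1/2-(\la+2)Z>0$, and \eqref{kin}, \eqref{comp} hold. This establishes the reduction.

\begin{prop}
\label{propred}
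On $\mathcal E$, the stationary solutions of $\Gamma(W)$ are in one-to-one correspondence with the solutions $\ze$ of \eqref{lcp}. The strategies in use are $*$ and those $j$ with $\ze_j>0$.
\end{prop}

\section{Main result}
\label{secmain}

Proposition \ref{propfixed} says nothing about how its threshold for $\la$ depends on $d$. To address this, let $N_n$ be the number of sets of $n$ strategies that are supports of stationary solutions. Let $N=\sum_nN_n$, and let $K$ be the largest size of a support. Recall that $M=bd/\la$.

\begin{theorem}
\label{thmain}
There are absolute constants $c,M_0>0$ such that, for all $d$, $\la\ge1$ and $\de,b\in(0,1]$ with $M\ge M_0$, the following two statements hold.

(i) There is a game satisfying $(H_5)$ in which, with probability at least $1-\exp(-cM^{2/3})$, there is exactly one stationary solution and it uses at least $cM^{2/3}$ strategies.

(ii) There is a game satisfying $(H_5)$ with $\E N\ge\exp(cM^{2/3})$.

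In the other direction, for each $L$ there is a constant $C$ with the following property.

(iii) In every game satisfying $(H_L)$, whatever the value of $M$,
\begin{equation}
\label{upper}
\E N_n\le b^2d^4M^{n-4}\,(Cn^{-3/2})^n,\qquad n\ge4 .
\end{equation}
Moreover, $\E N\le Cd^4\exp(CM^{2/3})$, and $\P(K\ge n)\le d^4e^{-n}$ for $n\ge C(1+M^{2/3})$.
\end{theorem}

\begin{remark}
(a) For large $M\ge(\log d)^{3/2}$, the worst-case orders of $K$ and of $\log\E N$ are thus both $M^{2/3}$.
(b) Let $\la/b=d^\alpha$ and $d\to\infty$. If $\alpha>1$, then by \eqref{upper} $K\le4+4/(\alpha-1)$ with probability tending to one. If $\alpha<1$, the game in (i) needs of order $d^{2(1-\alpha)/3}$ strategies. With high probability it has no non-degenerate solution that could serve as a turnpike, even when $\la\to\infty$ and $b,\de\to0$.
(c) Statement (ii) concerns the expectation only, and $N$ counts solutions with equal supports once. We make no claim about stability.
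\end{remark}

\begin{proof}
For (i) and (ii) we use $\Gamma(W)$ with a random matrix $W$, independent of the prices. It suffices to prove each bound on average over $W$, since some fixed $W$ then satisfies it.

Condition on safe prices in $\mathcal E$ and put $\mu=RT$. Then $M/1500\le\mu\le M/125$ and $\mu\le R$. For a set $A$ of $m\ge1$ risky strategies, let $p_A$ be the probability, given $W$, that \eqref{lcp} has a solution with support $A$. Write $W_A$ for the principal submatrix and $y=W\ze$, where $\ze$ vanishes outside $A$. The change of variables $w_j=\theta-\chi(y_j)$, $j\in A$, gives
\begin{equation}
\label{KR}
p_A=|\det W_A|\int_{(0,\infty)^A}\prod_{j\in A}\chi'(y_j)\1(y_j\le T)
\prod_{k\le R,\ k\notin A}\big[1-(\theta-\chi(y_k))_+\big]\,d\ze .
\end{equation}
Indeed, this change is injective if $\det W_A\ne0$, and its image is a null set otherwise. By \eqref{chi},
\begin{equation}
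\label{plus}
\tfrac12(T-y_k)_+\le(\theta-\chi(y_k))_+\le2(T-y_k)_+ .
\end{equation}

\medskip
{\it Proof of (i).} Let $W_{jl}=2+B_{jl}$, where $B$ is skew-symmetric with independent fair signs $\pm1$ above the diagonal. Then $\ze\cdot W\ze=2(\sum\ze_j)^2$ for all real $\ze$.

System \eqref{lcp} is equivalent to the linear complementarity problem
\[
\ze\ge0,\quad W\ze\ge u,\quad \ze\cdot(W\ze-u)=0,\qquad u_j=\chi^{-1}((\theta-w_j)_+).
\]
Such a problem is solvable if $\ze\cdot W\ze>0$ for all nonzero $\ze\ge0$, and its solution set is convex if $\ze\cdot W\ze\ge0$ for all $\ze$, see \cite[Chapter 3]{CPS}. Both conditions hold here. The solution set is also almost surely finite, because a support with $\det W_A\neq0$ carries at most one solution, and $p_A=0$ if $\det W_A=0$. Hence it is almost surely a single point.

It remains to exclude small supports. Where the integrand of \eqref{KR} is nonzero, $2|\ze|_1^2=\sum\ze_jy_j\le T|\ze|_1$, so that $x=T-2|\ze|_1\ge0$. Fix $\ze$ with $x\ge0$. The variables $Y_k=(B\ze)_k$, $k\notin A$, are independent and symmetric, with $\E Y_k^2=|\ze|_2^2$ and $\E Y_k^4\le3|\ze|_2^4$. By H\"older's inequality, $\E|Y_k|\ge|\ze|_2/\sqrt3\ge|\ze|_1/\sqrt{3m}$. Therefore
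\[
\E(T-y_k)_+\ge\E\big[(x-Y_k)\1(Y_k\le0)\big]\ge\frac x2+\frac{|\ze|_1}{2\sqrt{3m}}\ge\frac{T}{7\sqrt m}.
\]
Hadamard's inequality gives $|\det W_A|\le(3\sqrt m)^m$, and the region $x\ge0$ has volume $(T/2)^m/m!$. So \eqref{chi}, \eqref{KR} and \eqref{plus} yield
\[
\E p_A\le\frac{(3T\sqrt m)^m}{m!}\exp\Big(-\frac{(R-m)T}{14\sqrt m}\Big).
\]

Put $v=\mu/m^{3/2}$ and suppose that $v\ge v_0$, where $v_0\ge2$ is a large absolute constant. Then $m\le R/2$ and
\[
\sum_{|A|=m}\E p_A\le\big(3e^2v\,e^{-v/28}\big)^m\le e^{-vm/56}\le\exp(-\mu^{2/3}/56).
\]
The vector $\ze=0$ is a solution with probability $(1-\theta)^R\le e^{-\mu/2}$. Summing over $m\le(\mu/v_0)^{2/3}$ and using \eqref{event} and Proposition \ref{propred}, we obtain (i).

\medskip
{\it Proof of (ii).} Let all entries of $W$ be independent and uniform on $[1,3]$. Fix $t=1312e^{10}$ and let $p=\P(\mathcal N>t)$, where $\mathcal N$ is standard normal. The usual Gaussian tail bound gives
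\begin{equation}
\label{mills}
\E(\mathcal N-t)_+=\int_t^\infty\P(\mathcal N>x)\,dx\le p/t .
\end{equation}
Take $m=\lceil(\mu p/t)^{2/3}\rceil$. By increasing $M_0$ we may assume that $m$ exceeds any given absolute constant, that $m\le R$, and that
\begin{equation}
\label{choice}
t/2\le\mu p\,m^{-3/2}\le t .
\end{equation}

We restrict \eqref{KR} to those $\ze$ for which $T$ lies about $t$ standard deviations below the mean of $y_k$. This mean is $2|\ze|_1$, and the standard deviation is $\sigma=|\ze|_2/\sqrt3$. On the cone $\mathcal C=\{\ze\in(0,\infty)^A:\max\ze_j\le2\min\ze_j\}$ we have
\[
|\ze|_1/(2\sqrt m)\le\sigma\le|\ze|_1/\sqrt m .
\]
So $F_\tau(\ze)=2|\ze|_1-\tau\sigma$ lies between $|\ze|_1$ and $2|\ze|_1$ for $0\le\tau\le\sqrt m$. Define
\[
\Omega=\{\ze\in\mathcal C:F_{t+1/m}(\ze)\le T\le F_t(\ze)\}.
\]
On $\mathcal C$ we have $F_t\ge\omega F_{t+1/m}$ with $\omega=1+1/(4m^{3/2})$. Thus $\Omega$ contains $\mathcal C\cap\{T\le F_t\le\omega T\}$. The set $\mathcal C\cap\{F_t\le T\}$ contains the cube $[T/(4m),T/(2m)]^m$. By homogeneity,
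\begin{equation}
\label{vol}
\vol\Omega\ge(\omega^m-1)\Big(\frac T{4m}\Big)^m\ge\frac1{4\sqrt m}\Big(\frac T{4m}\Big)^m .
\end{equation}

Fix $\ze\in\Omega$. Then $\sigma\le T/\sqrt m$, and $T=2|\ze|_1-\tau\sigma$ for some $\tau\in[t,t+1/m]$. By the Berry--Esseen theorem, $(y_k-2|\ze|_1)/\sigma$ tends in law to $\mathcal N$ as $m\to\infty$, uniformly over $\ze\in\mathcal C$. These variables have variance one, so they are uniformly integrable. For large $m$, \eqref{mills} therefore gives
\[
\P(y_k\le T)\ge\frac p2,\qquad \E(T-y_k)_+\le\frac{2pT}{t\sqrt m}.
\]
The rows of $W$ are independent. By \eqref{plus} and \eqref{choice}, the last product in \eqref{KR}, which is independent of $W_A$, has expectation at least
\begin{equation}
\label{outside}
\Big(1-\frac{4pT}{t\sqrt m}\Big)^R\ge\exp\Big(-\frac{8p\mu}{t\sqrt m}\Big)\ge e^{-8m}.
\end{equation}

The event that $y_j\le T$ for all $j\in A$ has probability at least $(p/2)^m$. Let $\E'$ denote expectation conditional on it. The rows of $W_A$ are then independent copies of a vector $X$ that is uniform on a set of volume at least $2^mp/2$. Since the Gaussian law maximizes entropy for a given covariance,
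\[
(2\pi e)^m\det\operatorname{Cov}X\ge(2^mp/2)^2 .
\]
Hence $\det\operatorname{Cov}X\ge5^{-m}$ for large $m$. Expanding the square of the determinant gives
\[
\E'(\det W_A)^2=m!\,\det\E'(XX^\top)\ge m!\,5^{-m}.
\]
As $|\det W_A|\le(3\sqrt m)^m$, it follows that $\E'|\det W_A|\ge(\sqrt m/41)^m$.

There are at least $(R/m)^m$ sets $A$. Combining the last estimate with \eqref{chi} and \eqref{choice}--\eqref{outside}, we get
\begin{align*}
\sum_{|A|=m}\E p_A
&\ge\frac1{4\sqrt m}\Big(\frac Rm\cdot\frac12\cdot\frac p2\cdot\frac{\sqrt m}{41}\cdot e^{-8}\cdot\frac T{4m}\Big)^m\\
&\ge\frac1{4\sqrt m}\Big(\frac t{1312e^8}\Big)^m=\frac{e^{2m}}{4\sqrt m}.
\end{align*}
Here $m$ is at least an absolute constant times $M^{2/3}$. Together with \eqref{event} and Proposition \ref{propred}, this proves (ii).

\medskip
{\it Proof of (iii).} Below, $C$ denotes varying constants that depend only on $L$. Fix a set $A$ of $n$ strategies and a partition $A=A_1\cup A_2$. We estimate the probability that some stationary solution has support $A$ and $\{j:\xi_j>0\}=A_1$. Each $j\in A$ will contribute a factor $1/\la$: for $j\in A_1$ because $U_j$ depends only weakly on $h_j$, and for $j\in A_2$ because $z_j$ is small.

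By \eqref{comp}, such a solution satisfies
\begin{equation}
\label{prices}
w_j=a-\ell_j+r_jD_j\quad(j\in A_1),\qquad w_j=a-\de\De-h_jD_j\quad(j\in A_2).
\end{equation}
We have $0\le h_j-q_j\le1$ and, by \eqref{Delta}, $0\le\De\le L^2$. On this range $|D_j|\le C$, $|\partial D_j/\partial\De|\le1$ and $|\partial D_j/\partial h_j|\le C/\la$. In particular $|a|\le C$.

Put $(\alpha_j,\gamma_j)=(1/\la,1)$ on $A_1$ and $(\alpha_j,\gamma_j)=(1,1/\la)$ on $A_2$, and now let $y_j=\alpha_j(h_j-q_j)$. Then \eqref{prices} expresses $w_j$ as a deterministic $C$-Lipschitz function of $(a,\De,y_j)$. For $j\in A_2$, \eqref{kin} gives $\la z_j\le h_js_j$, so that $\sum_{j\in A}z_j/\gamma_j\le L+1$. Hence $y$ belongs to the deterministic polytope
\[
Y=\{Hu:\ u\ge0,\ |u|_1\le L+1\}\subset\mathbb R^A,\qquad H_{jl}=\alpha_j\be_{lj}\gamma_l .
\]

Cover the range of $(a,\De,y)$ by the cells of a grid of mesh $\rho\le1$. At most $C\rho^{-n-2}\vol(Y+[-\rho,\rho]^n)$ cells are needed, and each confines $(w_j)_{j\in A}$ to a cube of side $C\rho$. These prices have joint density at most $L^n$. So the probability in question is at most
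\begin{equation}
\label{cover}
C^n\rho^{-2}\vol(Y+[-\rho,\rho]^n)=C^n\rho^{-2}\sum_{J\subset A}(2\rho)^{n-|J|}\vol Y_J ,
\end{equation}
where $Y_J$ is the projection of $Y$ to $\mathbb R^J$ and $\vol Y_\emptyset=1$. The equality follows by adding the $n$ coordinate segments to the convex set $Y$ one at a time.

Let $|J|=k\ge1$. By Carath\'eodory's theorem, $Y_J$ is covered by the simplices spanned by the origin and $k$ of the projected columns of $(L+1)H$. Since $\prod_{j\in A}\alpha_j\gamma_j=\la^{-n}$, any set $J'\subset A$ of $k$ columns satisfies
\[
\prod_{j\in J}\alpha_j\prod_{l\in J'}\gamma_l\le\la^{-n+2(n-k)}.
\]
Hadamard's inequality and the bound $(n/k)^k\le e^n$ now give
\[
\vol Y_J\le2^n\frac{(L+1)^k(b\sqrt k)^k}{k!}\la^{n-2k}\le C^n\Big(\frac b{\sqrt n}\Big)^k\la^{n-2k}.
\]
The final bound also holds for $k=0$.

Choose $\rho=b/(\la^2\sqrt n)$. Every term of the sum in \eqref{cover} is then at most $C^n(b/(\la\sqrt n))^n$. Summing over $J$, over the partitions and over at most $(ed/n)^n$ sets $A$, we find
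\[
\E N_n\le\la^4b^{-2}(CMn^{-3/2})^n .
\]
This is \eqref{upper}, because $\la^4b^{-2}=b^2d^4M^{-4}$.

Finally, put $x=(C\max(1,M))^{2/3}$, so that $\E N_n\le d^4(x/n)^{3n/2}$ for $n\ge4$. There are at most $d^4$ supports of size less than four, and
\[
\sum_{n\ge1}(x/n)^{3n/2}\le\Big(\sum_{n\ge1}x^n/n!\Big)^{3/2}\le e^{3x/2}.
\]
This gives the bound on $\E N$. For $n\ge\max(4,e^2x)$ we get $\P(K\ge n)\le d^4\sum_{k\ge n}e^{-3k}\le d^4e^{-n}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35 (2006), 855--881.

\bibitem{BBHR} S. Boodaghians, J. Brakensiek, S. B. Hopkins and A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. arXiv:2007.10857.

\bibitem{Bra} F. Brandl. The distribution of optimal strategies in symmetric zero-sum games. arXiv:1611.06845.

\bibitem{CPS} R. W. Cottle, J.-S. Pang and R. E. Stone. The Linear Complementarity Problem. Academic Press, 1992.

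\bibitem{FR} D. C. Fisher and R. B. Reeves. Optimal strategies for random tournament games. Linear Algebra Appl. 217 (1995), 83--85.

\bibitem{Har} J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. Int. J. Game Theory 2 (1973), 235--250.

\bibitem{KK} S. Katsikas and V. N. Kolokoltsov. Evolutionary, mean-field and pressure-resistance game modelling of networks security. arXiv:1808.06409.

\bibitem{KB} V. N. Kolokoltsov and A. Bensoussan. Mean-field-game model for botnet defense in cyber-security. arXiv:1511.06642.

\bibitem{KMcor} V. N. Kolokoltsov and O. A. Malafeyev. Mean field game model of corruption. arXiv:1507.03240.

\bibitem{KM} V. N. Kolokoltsov and O. A. Malafeyev. Corruption and botnet defense: a mean field game approach. arXiv:1607.07350.

\bibitem{McL} A. McLennan. The expected number of Nash equilibria of a normal form game. Econometrica 73 (2005), 141--174.

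\bibitem{MB} A. McLennan and J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. Games Econ. Behav. 51 (2005), 264--295.

\bibitem{Neu} B. A. Neumann. Stationary equilibria of mean field games with finite state and action space. Dyn. Games Appl. 10 (2020), 845--871.

\bibitem{PAF} M. T. Pearce, A. Agarwala and D. S. Fisher. Stabilization of extensive fine-scale diversity by ecologically driven spatiotemporal chaos. Proc. Natl. Acad. Sci. USA 117 (2020), 14572--14583.

\bibitem{Ros} V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner. Generalized Lotka--Volterra equations with random, non-reciprocal interactions: the typical number of equilibria. arXiv:2212.01837.

\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51 (2004), 385--463.

\end{thebibliography}

\end{document}
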